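# On limited-memory quasi-Newton methods for non-strongly convex optimization: Acceleration through regularized curvature pairs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The iteratively regularized limited-memory BFGS (LBFGS) method of Yousefian, Nedić, and Shanbhag regularizes twice: it adds a Tikhonov term of weight $\mu$ to the objective and a shift $\tau\mu^\delta$ to the curvature pairs. The shift serves to keep the update well defined. The existing analysis needs $\delta$ close to zero and gives the deterministic rate $\mathcal O(1/k^{1-\epsilon})$. We ask whether a larger $\delta$ can make the method faster, and show that it can. We use a constant initial matrix and predetermined parameters, with no line search, added momentum, or averaging. (i) On smooth quasi-self-concordant functions, which include convex quadratics and the logistic loss, memory one with $\delta=1/2$ and a constant stepsize attains the optimal rate $\mathcal O(1/k^2)$. (ii) On the same class, every fixed memory attains $\mathcal O(1/k^{3/2})$ with $\delta=2/3$. (iii) If the third derivative is merely bounded, every fixed memory attains $\mathcal O(1/k^{6/5})$ with $\delta=1/3$. All bounds are independent of the dimension, and the iterates converge to the solution nearest the starting point.

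## 1. Introduction

We consider the convex optimization problem
$$\min_{x\in\mathbb R^n}f(x),\tag{CO}$$
where $f$ is smooth but need not be strongly convex. For large $n$, a standard tool is the LBFGS method [11, 14], which builds a matrix $H_k$ from the last $m$ pairs of steps and gradient differences. To handle merely convex objectives, Yousefian, Nedić, and Shanbhag [19] proposed the scheme
$$x_{k+1}:=x_k-\gamma H_k\big(\nabla f(x_k)+\mu(x_k-x_0)\big),\tag{IR-LBFGS}$$
with curvature pairs
$$s_k:=x_{k+1}-x_k,\qquad y_k:=\nabla f(x_{k+1})-\nabla f(x_k)+\tau\mu^\delta s_k.$$
Here $\gamma$ and $\mu$ follow predetermined schedules, and $\mu\to0$.

**Motivation:** The exponent $\delta$ allows the objective and the curvature pairs to be regularized at different levels. In [19] it enters through a bound on $\lambda_{\max}(H_k)$, and the rate $\mathcal O(1/k^{1-\epsilon})$ requires $\delta=\mathcal O(\epsilon/(n+m))$. An argument that uses only bounds on the eigenvalues of $H_k$ also applies to multiples of the identity, so it cannot show an advantage over the gradient method. This leaves a natural question: can the gap between the two levels of regularization make LBFGS faster?

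**Related research on quasi-Newton rates:** Shifted pairs appear earlier in [10, 15] as a safeguard. The rate $\mathcal O(1/k^{1-\epsilon})$ was extended to sampled gradients with growing batches in [7]. Agafonov et al. [1] obtain $\mathcal O(1/k)$ with an adaptive stepsize, and $\mathcal O(1/k^2)$ when the relative error of the Hessian approximation is driven to zero. Rates of $\mathcal O(1/k^2)$ or better are available when a quasi-Newton matrix is placed inside an acceleration scheme [8, 9]. An $\mathcal O(\epsilon^{-1/2})$ complexity bound for full-memory BFGS with a line search, on a class of linear-predictor objectives, is reported in [18]. On quadratics with exact line searches, LBFGS reproduces conjugate gradients [14, 16].

We know of no dimension-free rate exponent above one for LBFGS with constant or diminishing stepsizes, even on quadratics.

**Contributions:** Our results are as follows.

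(i) **Optimal rate for memory one.** With $\delta=1/2$ and a constant stepsize, the last iterate converges at the rate $\mathcal O(1/k^2)$ on smooth quasi-self-concordant functions. On quadratics this matches the lower bound for first-order methods up to an absolute constant.

(ii) **Acceleration for every memory.** For any fixed $m$ we obtain $\mathcal O(1/k^{3/2})$ on the same class, and $\mathcal O(1/k^{6/5})$ when the third derivative is bounded.

(iii) **Dependence on conditioning.** On strongly convex problems, the local iteration complexity is proportional to the square root of the condition number for $m=1$, and to its $2/3$ power for any fixed $m$.

The proof follows the unit direction of the steps. If the steps stay short while the objective gap is large, convexity forces this direction to turn toward the solution by more than a unit vector can. The error in this argument is the sum of the squared turning angles, which we control with two potential functions.

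Several ingredients come from earlier work. Pairing a velocity with $x-x^*$ is standard for inertial methods [17]. Damping proportional to the square root of a Tikhonov parameter appears in the inertial dynamics of [3]; here the shift plays the role of the damping. Halving the regularization parameter in stages follows [2]. The potential for memory one was suggested by the classical Joachimsthal integral for geodesics on an ellipsoid.

**Outline of the paper:** Section 2 states the scheme and the assumptions. Section 3 analyzes a run with fixed parameters, and Section 4 derives the rates. Section 5 concludes. Three technical proofs are in the appendix.

**Notation:** We write $\|\cdot\|$ for the Euclidean norm and $\|v\|_A=(v^TAv)^{1/2}$. The optimal value and solution set of (CO) are $f^*$ and $X^*$, and $R\triangleq\operatorname{dist}(x_0,X^*)$. The letters $C$ and $c$ denote positive constants that depend only on $m$ and may change between occurrences. In proofs, $O(a)$ denotes a quantity of absolute value at most $Ca$.

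## 2. Outline of the LBFGS scheme

**Assumption 1.**

(a) $f$ is convex and three times continuously differentiable, and $\nabla^2f(x)\preceq L\mathbf I$ for all $x$.

(b) $X^*$ is nonempty.

(c) There is $M_f\ge0$ such that $|\nabla^3f(x)[u,v,v]|\le M_fL\|u\|\|v\|^2$ for all $x,u,v$.

The two fastest rates use a stronger form of (c).

**Assumption 2 (Quasi-self-concordance [4, 6]).** For all $x,u,v$,
$$|\nabla^3f(x)[u,v,v]|\le M_f\|u\|\,v^T\nabla^2f(x)v.$$

Convex quadratics satisfy this with $M_f=0$. The logistic loss satisfies it with $M_f$ equal to the largest norm of a feature vector.

> **Algorithm 1 (Iteratively regularized LBFGS in cycles).**
>
> **Input:** $x_0$, memory $m\ge1$, scalars $\theta,\tau,\delta>0$, and sequences $\{\gamma_j\},\{\mu_j\},\{N_j\}$. Set $k:=0$.
>
> For $j=0,1,\dots$, empty the memory and repeat the following $N_j$ times.
>
> 1. Obtain $H_k$ from $\theta\mathbf I$ by applying, for each stored pair from oldest to newest,
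> $$H\leftarrow\Big(\mathbf I-\frac{ys^T}{y^Ts}\Big)^TH\Big(\mathbf I-\frac{ys^T}{y^Ts}\Big)+\frac{ss^T}{y^Ts}.$$
> 2. Compute $x_{k+1}$, $s_k$, and $y_k$ as in (IR-LBFGS), with $\gamma=\gamma_j$ and $\mu=\mu_j$.
> 3. Store $(s_k,y_k)$ if $s_k\ne0$, keep the newest $m$ pairs, and set $k:=k+1$.

With the two-loop recursion [14], an iteration costs one gradient and $\mathcal O(mn)$ operations.

**Remark 1.** Algorithm 1 differs from the deterministic scheme of [19] in two respects. First, the initial matrix is constant, as in [14], rather than $(s^Ty/y^Ty)\mathbf I$. Second, a pair is stored at every step and the parameters are constant within each cycle, whereas [19] updates the matrix and $\mu$ alternately. The memory will be emptied only $\mathcal O(\ln k)$ times in $k$ iterations. Unlike [19], we also make an assumption on the third derivative.

## 3. Convergence analysis

In this section we fix one cycle, drop the index $j$, and let the cycle run indefinitely. Its iterates are denoted by $z_0,z_1,\dots$. Define
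$$\phi(x)\triangleq f(x)+\tfrac\mu2\|x-x_0\|^2,\qquad\sigma\triangleq\tau\mu^\delta,\qquad\nu\triangleq\sigma-\mu,\qquad A(x)\triangleq\nabla^2f(x)+\sigma\mathbf I,$$
so that $\nabla^2\phi=A-\nu\mathbf I$. Let $z^*$ minimize $\phi$, and put $F_k\triangleq\phi(z_k)-\phi(z^*)$ and $D\triangleq\sqrt{2F_0/\mu}$. We assume $F_0>0$, since otherwise the cycle does not move.

**Assumption 3 (Conditions on a cycle).** The function $f$ is convex and $C^3$, and there are scalars $M\ge0$ and $0<\zeta\le\zeta_m$ such that:

(a) $\theta A(x)\preceq\zeta\mathbf I$ and $|\nabla^3f(x)[u,v,v]|\le M\|u\|\|v\|_{A(x)}^2$ for all $x,u,v$;

(b) $0<\mu\le\sigma$, $\ \gamma\le\zeta^2$, and $\gamma\mu/\sigma\le\theta\sigma\le\gamma^2$;

(c) $16M^2F_0\le\sigma$.

Here $\zeta_m$ is a sufficiently small constant depending only on $m$. The constants $C,c$ do not depend on $\zeta$. Assumption 3 is in force throughout this section. Integrating and polarizing the second inequality of (a) give, respectively,
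$$A(x')\preceq e^{M\|x'-x\|}A(x),\qquad|\nabla^3f(x)[u,v,w]|\le M\|u\|\|v\|_{A(x)}\|w\|_{A(x)}.\tag{3.1}$$

Let $A_k$ be the mean of $A$ over the segment $[z_k,z_{k+1}]$, and set
$$g_k\triangleq\nabla\phi(z_k),\quad d_k\triangleq-H_kg_k,\quad q_k\triangleq g_k^TH_kg_k,\quad\eta_k\triangleq M\sum_{i=\max\{0,k-m\}}^k\|s_i\|.$$
Then $s_k=\gamma d_k$, $\ y_k=A_ks_k$, and $g_{k+1}=g_k+\gamma(A_k-\nu\mathbf I)d_k$.

**Lemma 3.1 (Descent).** For all $k\ge0$, we have $H_k\succeq\frac\theta2\mathbf I$, $\ M\|s_k\|\le\gamma$, and
$$q_k\le8F_k,\qquad d_k^TA_kd_k\le e^{2\eta_k}q_k\le2q_k,\qquad F_{k+1}\le F_k-\tfrac\gamma2q_k.$$
In particular, $\|z_k-z^*\|\le D$.

*Proof.* See Appendix 6.1. ∎

### 3.1. The motion of the direction

We rescale each pair so that its first component is the secant step along the previous direction. This does not change the BFGS update.

**Definition 3.2 (Rescaled pairs).** For $k\ge1$, let
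$$\beta_k\triangleq\frac{-g_k^Td_{k-1}}{d_{k-1}^TA_{k-1}d_{k-1}},\quad v_k\triangleq\beta_kd_{k-1},\quad h_k\triangleq A_{k-1}v_k,\quad p_k\triangleq g_k+h_k,\quad Q_k\triangleq v_k^Th_k,$$
$$T_k\triangleq\frac{v_k}{\|v_k\|},\quad\rho_k\triangleq\frac{\theta\|g_k\|^2}{Q_k},\quad\omega_k\triangleq\frac{\theta\|p_k\|^2}{Q_k},\quad\varepsilon_k\triangleq\frac{\sqrt{\theta Q_k}}{\|v_k\|},\quad\kappa_k\triangleq\frac{\theta\|p_k\|}{\|v_k\|}.$$

These quantities are well defined, because Lemma 3.1 gives
$$\beta_{k+1}+\gamma=\frac{q_k+\gamma\nu\|d_k\|^2}{d_k^TA_kd_k}\ge\frac12.\tag{3.2}$$
Thus $\beta_k\ge1/4$ and no $g_k$ vanishes. By construction, $p_k^Tv_k=0$ and $Q_k=-g_k^Tv_k$. The secant equation $H_kh_k=v_k$ yields
$$d_k=v_k-H_kp_k,\qquad q_k=Q_k+p_k^TH_kp_k\ge(1+\omega_k/2)Q_k.\tag{3.3}$$
Assumption 3(a) and the Cauchy–Schwarz inequality give
$$\sigma\|v_k\|^2\le Q_k,\qquad\theta\|h_k\|^2\le\zeta Q_k,\qquad\varepsilon_k^2\le\zeta,\qquad\kappa_k^2=\omega_k\varepsilon_k^2\le\omega_k\rho_k.\tag{3.4}$$
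For $m=1$, the number $\kappa_k$ is approximately the angle between consecutive steps.

**Lemma 3.3 (A first potential).** For all $k\ge1$, we have $\rho_k\le5\zeta$ and $\omega_k\le11\zeta$. Moreover, for all $N\ge1$,
$$\sum_{k=1}^N\kappa_k^2\le C\Big(1+N\gamma^2+\sum_{k=1}^N\eta_k\rho_k\Big).$$

*Proof.* Fix $k\ge0$, and let $g'=g_k-\gamma\nu d_k$ and $q'=-d_k^Tg'\ge q_k$. The vectors $g'$ and $g_k$ have the same component orthogonal to $d_k$, so $\|g'\|/q'\le\|g_k\|/q_k$. Eliminating $A_kd_k$ from the formulas for $g_{k+1}$ and $p_{k+1}$ gives
$$(\beta_{k+1}+\gamma)g_{k+1}=\beta_{k+1}g'+\gamma p_{k+1}.\tag{3.5}$$
Divide by $(\beta_{k+1}+\gamma)\sqrt{Q_{k+1}/\theta}$ and use (3.2) to obtain
$$\sqrt{\rho_{k+1}}\le\sqrt{X_k}+2\gamma\sqrt{\omega_{k+1}},\qquad X_k\triangleq\theta\|g_k\|^2\,d_k^TA_kd_k/q_k^2.$$
By Cauchy–Schwarz, $\rho_{k+1}\le(X_k+16\gamma^2)(1+\omega_{k+1}/4)$.

Set $\psi_0=\zeta$ and $\psi_k=\rho_k/(1+\omega_k/2)$ for $k\ge1$. Then $X_k\le e^{2\eta_k}\psi_k$. For $k=0$ this follows from $H_0=\theta\mathbf I$, and for $k\ge1$ from Lemma 3.1 and (3.3). Therefore
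$$\psi_{k+1}\Big(1+\frac{\omega_{k+1}}{4+\omega_{k+1}}\Big)\le e^{2\eta_k}\psi_k+16\gamma^2.\tag{3.6}$$

By (3.4), $|\sqrt{\rho_k}-\sqrt{\omega_k}|\le\sqrt\zeta$. Suppose that $\psi_k\le4\zeta<\psi_{k+1}$. Then $\omega_{k+1}>\zeta$, so the left side of (3.6) exceeds $4\zeta(1+\zeta/5)$. The right side is at most $4\zeta(1+C\zeta^2)$, a contradiction. Hence $\psi_k\le4\zeta$ for all $k$.

It follows that $\rho_k\le4\zeta(1+\rho_k+\zeta)$, which gives the bounds on $\rho_k$ and $\omega_k$. Summing (3.6) and using (3.4) proves the last claim. ∎

Let $J_k\triangleq\{\max\{1,k-m+1\},\dots,k\}$ index the rescaled pairs that define $H_k$.

**Lemma 3.4 (Structure of the direction).** For each $k\ge1$, there are scalars $\alpha_i,\alpha_i'=O(\sqrt\zeta)$ and a vector $r_k$ such that
$$r_k=p_k-\sum_{i\in J_k}\alpha_ih_i,\qquad d_k=v_k-\theta r_k-\sum_{i\in J_k}\alpha_i'v_i,\tag{3.7}$$
with $r_k^Tv_{\min J_k}=0$ and $\|r_k\|\le2\|p_k\|$. Moreover,
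$$\|T_{k+1}-T_k\|\le\varepsilon_k,\qquad\beta_{k+1},\ \frac{\|v_{k+1}\|}{\|v_k\|},\ \frac{Q_{k+1}}{Q_k}\in\big[\tfrac12,2\big].\tag{3.8}$$
Consequently, $\eta_k\le CM\gamma\|v_k\|$.

*Proof.* See Appendix 6.2. ∎

For the rest of the section, we fix a horizon $N$ and write
$$K\triangleq N\gamma\mu/\sigma,\qquad t\triangleq N\theta\sigma.$$
We assume $K\ge1$. Assumption 3(b) gives $t\ge K$.

**Lemma 3.5 (Sums along the path).** With all sums taken over $1\le k\le N$,
$$\gamma\sigma\sum\|v_k\|^2\le\gamma\sum Q_k\le\mu D^2,\qquad\gamma\sum\|v_k\|\le D\sqrt K,\qquad\theta\sum\|g_k\|\le C\sqrt t\,\min\{D,1/M\}.$$

*Proof.* The first two claims follow from $\gamma\sum_{k\ge0}q_k\le2F_0=\mu D^2$ and Cauchy–Schwarz.

By (3.2) and Lemma 3.1, $Q_{k+1}\ge(1-C\gamma)q_k$. Thus (3.3) gives $\frac\theta2\|p_k\|^2\le Q_{k+1}-Q_k+C\gamma q_k$, and so $\theta\sum_{k\ge1}\|p_k\|^2\le CF_0$. By (3.5) and (3.8),
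$$\|g_{k+1}\|\le(1-\gamma/2)\|g_k\|+C\gamma\sigma\|v_k\|+2\gamma\|p_{k+1}\|.$$
Summing this and using $\theta\|g_1\|^2\le CF_0$, we obtain
$$\theta\sum\|g_k\|\le C\Big(\frac{\sqrt{\theta F_0}}\gamma+\theta\sigma\sqrt{\frac{NF_0}{\gamma\sigma}}+\sqrt{N\theta F_0}\Big)\le C\sqrt{\frac{tF_0}\sigma},$$
because $\theta\sigma\le\gamma^2$. Finally, $\sqrt{F_0/\sigma}\le\min\{D,1/M\}$. ∎

The next lemma reduces the rate analysis to a bound on the total squared turning.

**Lemma 3.6 (Turning inequality).** Let $1\le k_0\le N/2$, with $k_0=1$ if $m>1$, and let $\Sigma\triangleq\sum_{k=k_0}^N\theta/\|v_k\|$. Then
$$F_N\Sigma\le CD\Big(t+\sum_{k=k_0}^N\kappa_k^2\Big),\qquad F_0\Sigma\ge\frac{Dt\sqrt K}8.$$

*Proof.* The second inequality follows from $\Sigma\ge\theta N^2/(4\sum_{k=1}^N\|v_k\|)$ and Lemma 3.5. We prove the first in three steps. Write $\bar z_k=z_k-z^*$.

*Step 1: $r_k$ is nearly a gradient.* By (3.7), $r_k=g_k+\sum_{i\in J_k}\lambda_ih_i$ with $|\lambda_i|\le2$. Let $u=\sum_i\lambda_iv_i$, and let $\tilde A$ be the mean of $A$ over $[z_k,z_k+u]$.

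Consider the convex hull of $z_k+u$ and the points $z_{i-1},z_i$ for $i\in J_k$. Its diameter is at most $C\|v_k\|$, and $M\|v_k\|\le1$ by (3.4), Lemma 3.1, and Assumption 3(c). By (3.1), the norms $\|\cdot\|_{A(x)}$ are therefore comparable on this hull. In these norms its diameter is at most $C\sqrt{Q_k}$.

Convexity at $z_k+u$ and then at $z_k$ gives
$$\bar z_k^T\nabla\phi(z_k+u)\ge F_k-u^T\big(\nabla\phi(z_k+u)-g_k\big)\ge F_k-CQ_k.$$
We also have $r_k-\nabla\phi(z_k+u)=\nu u+\sum_i\lambda_i(A_{i-1}-\tilde A)v_i$. Since $\nabla^3f$ is symmetric, we may apply (3.1) with $\bar z_k$ in the first argument. This gives $|\bar z_k^T(A_{i-1}-\tilde A)v_i|\le CMDQ_k$. Hence
$$\bar z_k^Tr_k\ge F_k-C(1+MD)Q_k-C\sigma D\|v_k\|.\tag{3.9}$$

*Step 2: a recursion for the unit directions.* Let $\Delta_k=T_{k+1}-T_k$, and note that $T_{k+1}=d_k/\|d_k\|$. Substituting $T_i=T_k-\sum_{l=i}^{k-1}\Delta_l$ into (3.7) gives
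$$\Delta_k=-\frac{\theta r_k}{\|d_k\|}+\sum_ic_{ki}\Delta_i+e_kT_k\tag{3.10}$$
for some scalar $e_k$. Here $c_{ki}=O(\sqrt\zeta)$, and $c_{ki}=0$ unless $i\in J_k\setminus\{k\}$.

Since $\|\Delta_k\|\le\sqrt\zeta$, the component of $\Delta_k$ orthogonal to $T_k$ has norm at least $\|\Delta_k\|/2$. Projecting (3.10) therefore yields
$$\|\Delta_k\|\le C\kappa_k+C\sqrt\zeta\sum_{i\in J_k\setminus\{k\}}\|\Delta_i\|.$$
Next, take the inner product of (3.10) with $T_k$. We have $r_k^TT_k=r_k^T(T_k-T_{\min J_k})$ and $\Delta_i^TT_k=-\frac12\|\Delta_i\|^2+\Delta_i^T(T_k-T_i)$. It follows that $|e_k|\le C(\kappa_k^2+\sum_{i\in J_k}\|\Delta_i\|^2)$. Summing over $k_0\le k\le N$ gives
$$\sum\|\Delta_k\|^2+\sum|e_k|\le C\sum\kappa_k^2.$$

*Step 3: summation.* Define weights backward by $\pi_i=1+\sum_{k=i+1}^N\pi_kc_{ki}$. They lie in $[\frac12,2]$. Multiply (3.10) by $\pi_k\bar z_k^T$ and sum over $k_0\le k\le N$:
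$$\sum\pi_k\frac{\theta\bar z_k^Tr_k}{\|d_k\|}=-\sum\bar z_k^T\Delta_k+\sum\pi_ke_k\bar z_k^TT_k+\sum_{k,i}\pi_kc_{ki}(z_k-z_i)^T\Delta_i.$$
Summation by parts gives $-\sum\bar z_k^T\Delta_k\le2D+\sum\|s_k\|$. By Lemma 3.5 and Step 2, the right side is thus at most $CD(\sqrt K+\sum\kappa_k^2)$.

By (3.9) and $Q_k\le\|g_k\|\|v_k\|$, the left side is at least
$$cF_N\Sigma-C(1+MD)\theta\sum\|g_k\|-CDt\ \ge\ cF_N\Sigma-CDt.$$
Since $\sqrt K\le t$, the claim follows. ∎

**Proposition 3.7 (Error bound for any memory).** If $\theta\sigma=\gamma^2$, then $F_N\le CF_0/\sqrt K$.

*Proof.* By Lemma 3.4, $\rho_k\le1$, and (3.4),
$$\eta_k\rho_k\le CM\gamma\|v_k\|\sqrt{\rho_k}\le CM\gamma\sqrt{\theta/\sigma}\,\|g_k\|=CM\theta\|g_k\|.$$
Since $N\gamma^2=t$, Lemmas 3.3 and 3.5 give $\sum_{k=1}^N\kappa_k^2\le Ct$. Now apply Lemma 3.6 with $k_0=1$. ∎

### 3.2. A sharper potential for memory one

The term $N\gamma^2$ in Lemma 3.3 forces the stepsize to decrease with $\sigma$. For $m=1$ we can remove this term. Define
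$$S_k\triangleq\frac{Q_k}{\|v_k\|},\qquad w_k\triangleq\frac{\nu\|v_k\|^2}{Q_k},\qquad u_k\triangleq\frac{\rho_k}\gamma+w_k-1,\qquad I_k\triangleq S_ke^{u_k/2}-\nu\|v_k\|.$$
The number $S_k=-g_k^TT_k$ is the downward slope of $\phi$ along the last step. We have $w_k\in[0,1)$ and $e^{u_k/2}\ge(1+w_k)/2$, so $I_k=S_k(e^{u_k/2}-w_k)>0$.

**Lemma 3.8 (A recursive bound).** Let $m=1$. For every $k\ge1$,
$$\gamma\ln\frac{I_{k+1}+\nu\|v_{k+1}\|}{I_k+\nu\|v_{k+1}\|}\le-G_k+C(\gamma\theta\sigma+\zeta\eta_k),\qquad G_k\triangleq c\,(\kappa_k^2+\gamma^2\varepsilon_k^2).$$

*Proof.* See Appendix 6.3. ∎

**Proposition 3.9 (Error bound for memory one).** If $m=1$, $\ \theta\sigma^2=\gamma\mu$, and $\zeta MD\le1$, then $F_N\le CF_0/\sqrt K$.

*Proof.* Here $t=K$. Since $F_N\le F_0$, we may assume that $K$ exceeds a large absolute constant. Let
$$I_*=\mu D/\sqrt K,\qquad\bar I_k=\max\{I_k,I_*\},\qquad E_k=\gamma\ln(\bar I_k/I_*),\qquad\chi_k=1+\nu\|v_{k+1}\|/\bar I_k.$$
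Denote the right side in Lemma 3.8 by $\gamma y$. That lemma and Bernoulli's inequality give $I_{k+1}/\bar I_k\le1+\chi_k(e^y-1)\le e^{\chi_ky}$. Also, $\zeta\eta_k\le C\gamma\|v_k\|/D$. Therefore
$$\gamma\ln\frac{I_{k+1}}{I_*}\le E_k-G_k+B_k,\qquad B_k\triangleq C\gamma\Big(1+\frac{\sigma\|v_k\|}{I_*}\Big)\Big(\theta\sigma+\frac{\|v_k\|}D\Big).\tag{3.11}$$
Expanding the product and using Lemma 3.5 and $\theta\sigma^2=\gamma\mu$, we get $\sum_{k=1}^NB_k\le C(\gamma K+\sqrt K)\le CK$.

We claim that $E_{k_0}\le1+\sum_{k=1}^NB_k$ for some $1\le k_0\le N/2$. Suppose not. For $k\le N/2$ we then have
$$1<E_k\le\rho_k/2+\gamma\ln(S_k/I_*),$$
so that $S_k\ge I_*E_k/(2\gamma)$. Since $\varepsilon_k^2=\theta S_k^2/Q_k$, it follows that $G_k\ge c\theta I_*^2E_k^2/Q_k$.

The numbers $\tilde E_k=E_k+\sum_{i=k}^NB_i$ lie in $[1,2E_k]$. By (3.11), they satisfy $\tilde E_{k+1}\le\tilde E_k-c\theta I_*^2\tilde E_k^2/Q_k$ whenever $k+1\le N/2$. Taking reciprocals and summing gives
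$$1\ge c\theta I_*^2\sum_{1\le k<\lfloor N/2\rfloor}\frac1{Q_k}\ge c\,\frac{\theta I_*^2\gamma N^2}{\mu D^2}=cK.$$
This is false for large $K$, which proves the claim.

Now let $k\ge k_0$. If $I_{k+1}\ge I_*$, then (3.11) gives $c\kappa_k^2\le E_k-E_{k+1}+B_k$. Otherwise $E_{k+1}=0\le E_k$ and $S_{k+1}\le e^{1/2}(I_*+\sigma\|v_{k+1}\|)$. In that case (3.8) gives
$$\kappa_k^2=\omega_k\theta S_k/\|v_k\|\le C\big(I_*\theta/\|v_k\|+\theta\sigma\big).$$
Summing over both cases yields $\sum_{k=k_0}^N\kappa_k^2\le C(K+I_*\Sigma)$. By Lemma 3.6,
$$F_N\le CDK/\Sigma+CDI_*\le CF_0/\sqrt K.\qquad∎$$

## 4. Rate analysis of the iteratively regularized LBFGS method

Fix a constant $K_m\ge1$ such that Propositions 3.7 and 3.9 give $F_N\le F_0/6$ whenever $K\ge K_m$. Let $c_m\triangleq\min\{\zeta_m^2,1/32\}$. Given exponents $(\delta,a,b)$ and a stepsize $0<\gamma_0\le c_m/(1+M_fR)^2$, set
$$\theta=\frac{\gamma_0^3}L,\quad\tau=\frac{L^{1-\delta}}{\gamma_0},\quad\mu_j=L2^{-j},\quad\gamma_j=\gamma_02^{-aj},\quad N_j=\Big\lceil\frac{K_m2^{j/b}}{\gamma_0^2}\Big\rceil.\tag{4.1}$$

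**Theorem 4.1 (Convergence and rate of Algorithm 1).** Run Algorithm 1 with the parameters (4.1) in one of the following settings.

| Case | Assumptions | Memory | $\delta$ | $a$ | $b$ |
|---|---|---|---|---|---|
| (a) | 1 and 2 | $m=1$ | $1/2$ | $0$ | $2$ |
| (b) | 1 and 2 | any $m$ | $2/3$ | $1/3$ | $3/2$ |
| (c) | 1 | any $m$ | $1/3$ | $1/6$ | $6/5$ |

Then, with $C$ depending only on $m$,
$$f(x_k)-f^*\le\frac{C\,LR^2}{(\gamma_0^2k)^b}\qquad\text{for all }k\ge1.$$
Moreover, $x_k$ converges to the projection of $x_0$ onto $X^*$, and $k^b(f(x_k)-f^*)\to0$.

*Proof.* Define
$$\Psi_\mu(x)=\frac{f(x)-f^*}\mu+\frac12\|x-x_0\|^2.$$
Its minimum value $\Psi_\mu^*$ lies in $[0,R^2/2]$ and is non-increasing in $\mu$. Let $U_j$ be the value of $\Psi_{\mu_j}-\Psi_{\mu_j}^*$ at the start of cycle $j$. We show by induction that $U_j\le2R^2$. Smoothness gives $U_0\le R^2/2$.

Suppose that $U_j\le2R^2$, so that $F_0\le2\mu_jR^2$ and $D\le2R$ in cycle $j$. We verify Assumption 3 with $\zeta=\sqrt{\gamma_0}$ and $\sigma=(L/\gamma_0)2^{-\delta j}$.

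- We have $\theta(L+\sigma)\le\gamma_0^3+\gamma_0^2\le\zeta$.
- Part (b) follows from $2a\le\delta$ and $2\delta\le1+a$.
- In cases (a) and (b), take $M=M_f$. Then $16M^2F_0/\sigma\le32\gamma_0M_f^2R^2\le1$ and $\zeta MD\le1$.
- In case (c), take $M=M_fL/\sigma$. Then $16M^2F_0/\sigma\le32\gamma_0^3M_f^2R^2\le1$.

In case (a) we have $\theta\sigma^2=\gamma_j\mu_j$, so Proposition 3.9 applies. In cases (b) and (c) we have $\theta\sigma=\gamma_j^2$, so Proposition 3.7 applies. Since $1/b=1+a-\delta$, we also have $N_j\gamma_j\mu_j/\sigma\ge K_m$. Hence the cycle ends at a point where $\Psi_{\mu_j}-\Psi_{\mu_j}^*\le U_j/6$.

The identity $\Psi_{\mu/2}=3\Psi_\mu-2\Psi_{2\mu}$ now gives
$$U_{j+1}\le\tfrac12U_j+2\big(\Psi_{\mu_j}^*-\Psi_{2\mu_j}^*\big)\le2R^2,$$
which completes the induction. The differences in parentheses are summable, so $U_j\to0$.

By Lemma 3.1, every iterate of cycle $j$ satisfies
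$$\frac{f(x_k)-f^*}{\mu_j}+\frac12\|x_k-x_0\|^2\le\frac{R^2}2+U_j.\tag{4.2}$$
For such an iterate, $k\le\sum_{i\le j}N_i\le C\gamma_0^{-2}2^{j/b}$. Thus $\mu_j\le CL(\gamma_0^2k)^{-b}$, and the rate follows.

By (4.2), the sequence $\{x_k\}$ is bounded, and each limit point lies in $X^*$ within distance $R$ of $x_0$. The only such point is the projection of $x_0$. Hence $\|x_k-x_0\|\to R$, and (4.2) gives $f(x_k)-f^*=o(\mu_j)$. ∎

**Remark 2 (Optimality).** The iterate $x_k$ lies in $x_0+\operatorname{span}\{\nabla f(x_0),\dots,\nabla f(x_{k-1})\}$. For $1\le k\le(n-1)/2$, there is a convex quadratic on which every method with this property has $f(x_k)-f^*\ge3LR^2/(32(k+1)^2)$ [13, Theorem 2.1.7]. Quadratics allow $\gamma_0=c_1$, so case (a) is optimal on them up to an absolute constant. In particular, its exponent cannot be improved uniformly in the dimension.

**Corollary 4.2 (Strongly convex problems).** Let $\phi$ be $C^3$ with bounded third derivative and $\mu\mathbf I\preceq\nabla^2\phi\preceq L\mathbf I$, where $\mu>0$. Put $f=\phi-\frac\mu2\|\cdot-x_0\|^2$. Run Algorithm 1 with identical cycles, using (4.1) with $\gamma_0=c_m$ and with $2^{-j}$ replaced by $\mu/L$. Suppose that $x_0$ is close enough to the minimizer, or that $\phi$ is quadratic. Then the number of iterations needed to reduce the gap in $\phi$ by a factor $\epsilon\in(0,\frac12]$ is at most:

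(a) $C(L/\mu)^{1/2}\ln(1/\epsilon)$ for $m=1$, with the exponents of Theorem 4.1(a);

(b) $C(L/\mu)^{2/3}\ln(1/\epsilon)$ for any $m$, with the exponents of Theorem 4.1(b).

*Proof.* Take $M=\sup_x\|\nabla^3\phi(x)\|/\sigma$. The conditions involving $M$ hold if $F_0$ is small or $M=0$, and they persist because the gap decreases. The other conditions are verified as in Theorem 4.1. Each cycle therefore reduces the gap by a factor of at least six. ∎

## 5. Concluding remarks

Regularizing the curvature pairs more heavily than the objective can accelerate LBFGS. With a shift proportional to $\sqrt\mu$, the memory-one iteration reaches the rate of Nesterov's method [12] using a constant stepsize. Every fixed memory achieves an exponent above one, in contrast with fixed-step bounds that rest on the eigenvalues of $H_k$ (e.g., [5, 19]).

These results describe LBFGS itself and do not improve on the complexity of Nesterov's method. We have not made the constants explicit. The tuning uses upper bounds on $L$ and $M_fR$, and the bound in case (a) grows like $(1+M_fR)^8$. We leave open whether memory $m\ge2$ also attains $\mathcal O(1/k^2)$, and whether acceleration survives the usual initial scaling or sampled gradients.

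## 6. Appendix

### 6.1. Proof of Lemma 3.1

In terms of $B=H^{-1}$, one update gives $B^+\preceq B+yy^T/(y^Ts)\preceq B+(\zeta/\theta)\mathbf I$. Hence $H_k^{-1}\preceq(1+m\zeta)\theta^{-1}\mathbf I$, which proves the lower bound on $H_k$.

For the other claims we use induction on $k$. The update with a pair $(s_i,A_is_i)$ preserves the inequality $H\preceq\lambda A_i^{-1}$ for every $\lambda\ge1$. Start from $\theta\mathbf I\preceq A(x)^{-1}$ and apply (3.1) at both ends of each stored segment. This gives
$$H_k\preceq\exp\Big(2M\sum_{i=\max\{0,k-m\}}^{k-1}\|s_i\|\Big)A(z_k)^{-1}\preceq2A(z_k)^{-1}.\tag{6.1}$$

Let $\Lambda^2=g_k^TA(z_k)^{-1}g_k$ and $r=\min\{\frac12,\frac{\sqrt\sigma}{2M\Lambda}\}$. The step $u=-rA(z_k)^{-1}g_k$ satisfies $M\|u\|\le\frac12$. By (3.1), it decreases $\phi$ by at least $r\Lambda^2/2$. If $r<\frac12$, this decrease exceeds $\sigma/(4M^2)>F_0\ge F_k$, which is impossible. Therefore $\Lambda^2\le4F_k$ and $q_k\le8F_k$.

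By (6.1), $\sigma\|d_k\|^2\le d_k^TA(z_k)d_k\le2q_k\le16F_0$, so $M\|s_k\|\le\gamma$. For every $x\in[z_k,z_{k+1}]$, we now get $d_k^TA(x)d_k\le e^{2\eta_k}q_k\le2q_k$. Taylor's formula gives $F_{k+1}\le F_k-\gamma q_k+\gamma^2q_k$, which completes the induction. The distance bound follows from strong convexity. ∎

### 6.2. Proof of Lemma 3.4

Assume (3.8) for all indices below $k$. For $i\in J_k$, the numbers $Q_i$, $\|v_i\|$, and $\varepsilon_i$ are then comparable with their values at $k$. By (3.1), the matrices $A_{i-1}$ and $A_k$ agree within a factor $1+O(\gamma)$.

We evaluate $H_kp_k$ by the two-loop recursion. The first loop has $\alpha_k=0$ and $p^{(k)}=p_k$. For $i=k-1,\dots,\min J_k$, it sets
$$\alpha_i=v_i^Tp^{(i+1)}/Q_i,\qquad p^{(i)}=p^{(i+1)}-\alpha_ih_i.$$
Each $p^{(i)}$ is orthogonal to $T_i$. Hence
$$|\alpha_i|=\frac{\|v_i\|}{Q_i}\big|(T_i-T_{i+1})^Tp^{(i+1)}\big|\le\sqrt{\theta/Q_i}\,\|p^{(i+1)}\|,\qquad\|\alpha_ih_i\|\le\sqrt\zeta\,\|p^{(i+1)}\|.$$
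It follows that $\|p^{(i)}\|\le2\|p_k\|$ and $|\alpha_i|\le C\sqrt{\omega_k}\le C\sqrt\zeta$. Define $r_k=p^{(\min J_k)}$.

The second loop starts from $u=\theta r_k$. For increasing $i\in J_k$, it sets $\alpha_i'=\alpha_i-h_i^Tu/Q_i$ and replaces $u$ by $u+\alpha_i'v_i$. Initially $\|u\|_{A_k}\le C\zeta\sqrt{Q_k}$. By Cauchy–Schwarz, $\alpha_i'=O(\sqrt\zeta)$ and $\|u\|_{A_k}\le C\sqrt{\zeta Q_k}$ at each of the at most $m$ stages. Together with (3.3), this proves (3.7).

We have $\|\theta r_k\|\le C\sqrt\zeta\,\varepsilon_k\|v_k\|$ and $\|T_i-T_k\|\le C\varepsilon_k$. So (3.7) gives $\|d_k-v_k\|\le C\sqrt\zeta\|v_k\|$, and the component of $d_k$ orthogonal to $v_k$ has norm at most $C\sqrt\zeta\,\varepsilon_k\|v_k\|$. Therefore $\|T_{k+1}-T_k\|\le C\sqrt\zeta\,\varepsilon_k$.

Finally,
$$d_k^TA_kd_k=(1+O(\sqrt\zeta))Q_k,\qquad q_k=Q_k+\theta\|r_k\|^2+\sum_i\alpha_i^2Q_i=(1+O(\zeta))Q_k.$$
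By (3.2), the last three quantities in (3.8) all equal $1+O(\sqrt\zeta)$. This closes the induction for small $\zeta_m$. The bound on $\eta_k$ follows from $s_{i-1}=\gamma v_i/\beta_i$. ∎

### 6.3. Proof of Lemma 3.8

We drop the index $k$, except on $A$, and mark the index $k+1$ by a superscript $+$. Symbols introduced here are local to this proof. Let $(\mathbf g,\mathbf h,\mathbf p)=\sqrt{\theta/Q}\,(g,h,p)$. Then $\|\mathbf g\|^2=\rho$, $\|\mathbf p\|^2=\omega$, and $\|\mathbf h\|^2$ are all $O(\zeta)$.

*Step 1: reduction.* Let $\bar w=we^{-u/2}\in[0,1)$, and note that $\bar w\le2w$. We have
$$I+\nu\|v^+\|=Se^{u/2}\big(1-\bar w+\bar w\|v^+\|/\|v\|\big).$$
By concavity of the logarithm, twice the left side of the lemma is at most
$$\Theta=\rho^+-\rho+\gamma(w^+-w)+2\gamma\ln\frac{S^+}S-2\gamma\bar w\ln\frac{\|v^+\|}{\|v\|}.$$

For $m=1$, (3.3) reads $d=\alpha v-\theta p$, where $\alpha=1+\iota$ and $\iota=\mathbf p^T\mathbf h$. Set
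$$\ell=\frac{\|d\|}{\|v\|}=\sqrt{\alpha^2+\kappa^2},\qquad a=\frac{d^TA_kd}Q,\qquad b=-\frac{d^Tg^+}Q=1+\omega-\gamma a+\gamma w\ell^2,$$
and $\tilde{\mathbf g}=\mathbf g+\gamma\sqrt{\theta/Q}\,(A_k-\nu\mathbf I)d$. The numbers $\alpha,\ell,a,b$ equal $1+O(\zeta)$. Since $v^+=(b/a)d$,
$$\Theta=\frac a{b^2}\|\tilde{\mathbf g}\|^2-\rho+2\gamma(1-\bar w)\ln\frac b\ell+\gamma\Big[w\Big(\frac{\ell^2}a-1\Big)-2\bar w\ln\frac{\ell^2}a\Big].\tag{6.2}$$
We make three replacements in this expression.

1. Replace $A_k$ by $A_{k-1}$. By (3.1), this changes $a$ by $O(\eta)$, and $b$ and $\tilde{\mathbf g}$ by $O(\gamma\eta)$. So $\Theta$ changes by $O(\zeta\eta)$.
2. Delete the term $-\nu\mathbf I$ from $\tilde{\mathbf g}$. Since $|d^Tg^+|+\nu\|d\|^2\le CQ$, this changes $\Theta$ by $O(\gamma\theta\sigma)$.
3. Replace $\ell$ by $\alpha$, also inside $b$. This changes $\Theta$ by $O(\gamma\kappa^2)$.

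Call the result $\Theta_0$. Let $P=\theta(A_{k-1}-hh^T/Q)$ and $\xi=\mathbf p^TP\mathbf p$. Then $0\preceq P\preceq\zeta\mathbf I$, $\ Pv=0$, and $A_{k-1}d=h-Pp$. In particular, $\|P\mathbf p\|^2\le\zeta\xi$ and $\xi\le\zeta$. After the replacements,
$$a=1+\xi,\qquad b=\alpha+b_0+b_1,\qquad\boldsymbol\Delta\triangleq\tilde{\mathbf g}-b\mathbf g=\boldsymbol\Delta_0-\gamma P\mathbf p-b_1\mathbf g,$$
where
$$b_0=\mathbf g^T\mathbf p-\gamma(1-w),\qquad b_1=\gamma w(\alpha^2-1)-\gamma\xi,\qquad\boldsymbol\Delta_0=\gamma\mathbf p-(\omega+\gamma w)\mathbf g.$$

*Step 2: scalar estimates.* Let $\hat u=\rho/\gamma=u+1-w>0$, $\ \vartheta=w-\bar w$, and $Y=1+u-2\vartheta$. Write $\vartheta=\varrho u$ with $\varrho=\frac w2\int_0^1e^{-su/2}\,ds$. Since $u>w-1$,
$$0\le\varrho\le\tfrac w2e^{(1-w)/2}\le\min\{w,\tfrac12\},\qquad|\vartheta|\le w\min\{1,|u|\},\qquad\vartheta\ge-\tfrac14.$$
Moreover,
$$Y-\hat u(1-\tfrac32\varrho)=w-\tfrac12\vartheta+\tfrac32\varrho(1-w)\ge w/2.\tag{6.3}$$
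Thus $\hat u/4+w/2\le Y\le\hat u+3w$, and $\gamma Y=O(\zeta)$. Using $0\le1-\frac32\varrho\le1-\varrho$ and (6.3), we obtain
$$\Gamma\triangleq u(u-\vartheta)-\frac{\hat u(u-\frac32\vartheta)^2}Y\ge u^2(1-\varrho)\frac{Y-\hat u(1-\frac32\varrho)}Y\ge\frac{wu^2}{4Y}.\tag{6.4}$$
Let $\lambda=(1-\vartheta/2)/Y$, so that $\lambda Y\in[\frac12,\frac98]$. Put $\mathbf n=\mathbf p-\lambda\mathbf g$ and
$$\mathcal E=\gamma Y\|\mathbf n\|^2+\gamma^2wu^2/Y+\gamma(Y+\gamma)\xi.$$

*Step 3: second-order terms.* We claim that
$$\gamma w\iota^2+\gamma b_0^2+b_1^2+\|\boldsymbol\Delta\|^2+\gamma w\xi^2+\zeta\rho\xi\le C\zeta\mathcal E.\tag{6.5}$$
First, $\mathbf h=\mathbf n+(\lambda-1)\mathbf g$, and $|\lambda-1|=|u-\frac32\vartheta|/Y\le|u|/Y$. Hence $\gamma w\|\mathbf h\|^2\le C\mathcal E$, and so $\gamma w\iota^2\le C\zeta\mathcal E$. This also bounds $b_1^2$. Next,
$$b_0=\mathbf g^T\mathbf n+\frac\gamma Y\big[wu+\vartheta(2-2w-\hat u/2)\big].$$
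The bracket is $O(w|u|)$, so $b_0^2\le C\mathcal E$. Finally,
$$\boldsymbol\Delta_0=\gamma w\mathbf h-b_0\mathbf p+\big[(\mathbf g^T\mathbf p)\mathbf p-\omega\mathbf g\big].$$
This last bracket has squared norm $\omega(\rho\omega-(\mathbf g^T\mathbf p)^2)\le\omega\rho\|\mathbf n\|^2$. Together with $\gamma^2\|P\mathbf p\|^2\le\zeta\mathcal E$, this bounds $\|\boldsymbol\Delta\|^2$. The last two terms of (6.5) are bounded using $\rho+\gamma w\le C\gamma Y$.

*Step 4: expansion.* Substitute $\tilde{\mathbf g}=b\mathbf g+\boldsymbol\Delta$ in (6.2), and use
$$b\ln(b/\alpha)=b_0+b_1+O(b_0^2+b_1^2),\qquad\alpha^2/a-1=2\iota-\xi+O(\iota^2+\xi^2),\qquad b-1=\iota+b_0+b_1.$$
By (6.5), we obtain $\frac b2\Theta_0=W_1+W_2+W_3+O(\zeta\mathcal E)$, where
$$W_1=\mathbf g^T\boldsymbol\Delta_0+\gamma(1-\bar w)b_0+\gamma(w-2\bar w)\iota,$$
$$W_2=\tfrac12\gamma Y\xi-\gamma\mathbf g^TP\mathbf p,\qquad W_3=-\gamma(u-\vartheta)b_1.$$
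Since $\iota=\omega-\mathbf g^T\mathbf p$, completing the square gives
$$W_1=\gamma(2-\vartheta)\mathbf g^T\mathbf p-\gamma Y\omega-\gamma^2\big[w\hat u+(1-\bar w)(1-w)\big]=-\gamma Y\|\mathbf n\|^2-\gamma^2\Gamma.$$
Substituting $\mathbf g=(\mathbf p-\mathbf n)/\lambda$ gives
$$W_2\le\big(\tfrac12-\tfrac89\big)\gamma Y\xi+2\gamma Y\|\mathbf n\|\sqrt{\zeta\xi}\le-\tfrac13\gamma Y\xi+\sqrt\zeta\,\mathcal E.$$
Since $u-\vartheta=Y-1+\vartheta\le3Y-1$, Cauchy–Schwarz and (6.5) give
$$W_3\le C\gamma^2w|\iota||u|+\gamma^2(3Y-1)\xi\le-\gamma^2\xi+C\zeta\mathcal E.$$
With (6.4), these bounds yield $\frac b2\Theta_0\le-(\frac14-C\sqrt\zeta)\mathcal E$.

It remains to bound $\mathcal E$ from below. We have $T^T\mathbf p=0$ and $(T^T\mathbf g)^2=\varepsilon^2$. Thus $\mathcal E\ge\gamma Y\lambda^2\varepsilon^2\ge\gamma^2\varepsilon^2$. By Bessel's inequality,
$$\kappa^2=\omega\varepsilon^2\le\rho\omega-(\mathbf g^T\mathbf p)^2\le\rho\|\mathbf n\|^2\le4\mathcal E.$$
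The error $O(\gamma\kappa^2)$ from Step 1 is therefore absorbed, and
$$\Theta\le-c(\kappa^2+\gamma^2\varepsilon^2)+C(\gamma\theta\sigma+\zeta\eta).\qquad∎$$
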